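# Beyond Deep-ICE: a maxout neuron needs Θ(DK) pieces to learn rank K at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a globally optimal maxout neuron can predict, and how much it must be enlarged to predict at the optimal rate. Suppose $N$ random points in $\mathbb R^D$, $D\ge4$, are labelled by a maxout neuron of rank $K\ge2$. Exact minimization of the 0–1 loss, as performed by Deep-ICE, has expected test error $O(DK\log(N/D)/N)$. We prove that no rule for choosing a rank-$K$ neuron improves on this in the worst case, although unrestricted learners avoid the factor $\log N$. We then show that the factor survives substantial overparameterization. Every learner that outputs a neuron of rank at most $DK/40$ pays it, while a polynomial-time learner (for fixed $D$ and $K$) of rank $4DK$ does not. The rank needed for the rate $1/N$ is therefore $\Theta(DK)$. All results are unconditional.

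## 1 Introduction

A maxout neuron of rank $K$ computes the maximum of $K$ affine functions, called its *pieces*. As a classifier it is easy to inspect: a point is positive when at least one of $K$ linear rules fires. He, Miao and Little (2025) give an $O(N^{DK+1})$-time algorithm, Deep-ICE, for minimizing its number of training errors. They also report that optimal solutions predict well, and suggest choosing among many good candidates by validation. Once training error is minimized exactly, prediction can be improved within this architecture only by choosing the neuron differently or by adding pieces. We ask how much either can achieve.

For $K=1$, a careful choice is enough. On separable data the support vector machine (SVM) has the optimal error $O(D/N)$, without the logarithm in the general bound for empirical risk minimization (ERM) (Vapnik and Chervonenkis, 1974; Bousquet et al., 2020). For every $K$, the logarithm can also be removed by a majority vote (Hanneke, 2016; Larsen, 2023; Aden-Ali et al., 2024). However, a vote of maxout neurons is generally not a maxout neuron of any rank, because its negative region need not be convex.

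The closest earlier work is that of Bousquet et al. (2020). They show that if a class has arbitrarily large *hollow stars* (unrealizable samples that become realizable when any one label is flipped), then learners confined to the class need $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ examples along a sequence of accuracies $\varepsilon\to0$. This general bound has no factor for the number of parameters, which they obtain only for specially constructed classes. It also says nothing about a learner with more pieces than the target. Their upper bound requires the absence of large hollow stars, which fails at every rank above one.

Our contributions are as follows.

- **Exact ERM cannot be improved at rank $K$.** The best worst-case error of a rank-$K$ learner is $\Theta(\min\{1,DK\log(N/D)/N\})$ (Theorem 1). This covers margin maximization, validation, coresets and randomization.
- **A lower bound for overparameterized neurons.** The factor $\log N$ persists up to rank $DK/40$ (Theorem 2). Even a target with two pieces forces the learner to use $\Omega(D)$ pieces.
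- **A matching upper bound.** Rank $4DK$ suffices for error $O(D^4K\log(DK)/N)$ (Theorem 3). For fixed $D\ge4$, this is optimal in both $K$ and $N$ among all learners.

Section 2.1 collects the background and Section 2.2 specifies the problem. Section 2.3 presents the lower bounds and Section 2.4 the upper bound. Section 3 relates them to the Deep-ICE experiments, and Section 4 concludes. The proofs and the algorithm are in Appendix A.

## 2 Theory

### 2.1 Background

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The letters $c,C$ and all asymptotic notation hide positive absolute constants. A *sign pattern* records which of several numbers are strictly positive. We make the usual measurability assumptions and use four standard facts.

**Fact 1 (Sauer, 1972).** On $m$ points of $\mathbb R^D$, affine functions produce at most $\sum_{i\le D+1}\binom mi\le(m+1)^{D+1}$ sign patterns. Dually, $m$ affine functions on $\mathbb R^d$ produce at most $(m+1)^d$ sign patterns as the point varies.

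**Fact 2 (double sampling; Vapnik and Chervonenkis, 1974; Blumer et al., 1989).** Let $\mathcal F$ be a family of sets and let $S$ consist of $n$ independent points from $\mu$. Let $\Pi$ be the number of traces of $\mathcal F$ on $2n$ such points. For $u\ge8$,
$$\Pr\big[\exists F\in\mathcal F:\ F\cap S=\emptyset,\ \mu(F)\ge u/n\big]\le 2\,\mathbb E[\Pi]\,2^{-u/2}.$$

**Fact 3 (Rado, 1946).** Every finite multiset in $\mathbb R^{D+1}$ has a *centerpoint*: a point such that every closed halfspace containing it contains at least a $1/(D+2)$ fraction of the multiset.

**Fact 4 (Csikós et al., 2019; Ehrenfeucht et al., 1989).** For $D\ge4$ and $K\ge2$, unions of $K$ halfspaces in $\mathbb R^D$ have VC dimension $\Theta(DK\log K)$. Hence every learner for this class, whatever it outputs, has worst-case expected error at least $c\min\{1,DK\log K/N\}$.

### 2.2 Problem specification

Put $\bar x=(x,1)$. A rank-$L$ neuron is a function
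$$g(x)=\max_{k\in[L]}w_k\bar x,\qquad w_k\in\mathbb R^{D+1}.$$
It predicts $+1$ if $g(x)>0$ and $-1$ otherwise. Pieces may be repeated. On a finite set, predicting $+1$ at zero would give the same labellings.

A learner receives $N$ independent points from an unknown distribution $\mu$, labelled by an unknown rank-$K$ target $g^*$. The error of its output is the $\mu$-probability of a wrong prediction. Define
$$R_N(D,K,L)=\inf_{\text{learner}}\ \sup_{\mu,\,g^*}\ \mathbb E[\text{error}],$$
where the infimum is over all randomized learners that output a rank-$L$ neuron, with no limit on running time. This quantity is nonincreasing in $L$. The *critical rank* is
$$L^*(D,K)=\min\Big\{L:\ \sup_N N\,R_N(D,K,L)<\infty\Big\}.$$
The SVM shows that $L^*(D,1)=1$. For $K\ge2$ it is not evident that $L^*$ is finite.

### 2.3 Gadgets and lower bounds

We look for a data set that the learner cannot fit, but that the target can fit once any one of many small parts is deleted. The learner must then guess which part is missing.

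**Definition.** A *$(d,\kappa,s,T,P)$-gadget* is a finite labelled subset of $\mathbb R^d$ partitioned into a permanent part and removable parts $Z_1,\dots,Z_T$. The permanent part has at most $P$ points, at least one of them positive. The removable parts consist of negative points and have a common size $q\ge1$. We require:

- **(G1)** For every $t$, some rank-$\kappa$ neuron is correct on all points outside $Z_t$.
- **(G2)** Every rank-$s$ neuron that is correct on all permanent points errs on at least $q/2$ removable points.

The next lemma extends the missing-point argument of Daniely and Shalev-Shwartz (2014) and Bousquet et al. (2020). It repeats a gadget across both the pieces and the dimensions.

**Lemma 1 (Amplification).** *Suppose a $(d,\kappa,s,T,P)$-gadget exists with $1\le d<D$, $\kappa\le K$ and $P\ge T\ge121$. Put $G=\lfloor K/\kappa\rfloor$ and $B=\lfloor(D+1)/(d+2)\rfloor$. If $\lfloor L/(s+1)\rfloor\le4G/5$ and $N\ge BG^3P^2\ln T$, then*
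$$R_N(D,K,L)\ge\frac{BG\ln T}{160N}.$$

See Appendix A.1 for the proof. When $L=K$, the familiar odd-cycle obstruction supplies the gadget.

**Lemma 2 (Polygon gadget).** *For $\kappa\ge2$ and $T>1$ with $T\equiv1\pmod\kappa$, there is a $(2,\kappa,\kappa,T,T)$-gadget.*

**Theorem 1 (The exact rate at rank $K$).** *For $D\ge4$, $K\ge2$ and $N\ge2D$,*
$$R_N(D,K,K)=\Theta\Big(\min\Big\{1,\frac{DK\log(N/D)}N\Big\}\Big),$$
*and every exact ERM attains this order.*

Both are proved in Appendix A.2. One extra piece fits the polygon gadget perfectly. Our main construction withstands a number of pieces proportional to its dimension, although its targets have only two.

**Lemma 3 (Moment gadget).** *For $s\ge1$ and $T\ge2s+1$, there is a $(d,2,s,T,T^{Cs^2})$-gadget with $d\le9s+1$.*

Informally, the data points are pairs $(f,p)$ of functions on $[T]$, and the $t$-th target computes $f(t)+|p(t)|$. The permanent negatives force each piece of the learner to be a nonnegative mixture of target pieces. The removable points force that mixture to involve more than $s$ values of $t$. A polynomial $p$ of degree at most $s$ can cancel in all $s$ mixtures at once, but it cannot vanish at all those values. This produces a positive point that every piece misses.

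**Theorem 2 (The logarithm survives overparameterization).** *Let $K\ge2$ and $K\le L\le DK/40$. For all $N$ sufficiently large in terms of $D$ and $K$,*
$$R_N(D,K,L)\ge c\Big(\frac KL\Big)^3\,\frac{DK\log N}{N}.$$

See Appendix A.3 for both proofs. In particular, multiplying the rank by a constant gains only a constant factor once $D$ is large enough.

### 2.4 Removing the logarithm with rank 4DK

The learner runs an exact ERM on many random subsamples. It groups the resulting neurons by how their individual pieces behave on a bounded number of positive points, and merges each group piece by piece using centerpoints. Each merged neuron has rank $K$ and few false positives. A covering argument shows that $2D$ of them together fire on all positive points of a reserved sample. Taking the maximum of two independent runs controls the false negatives.

**Theorem 3 (Optimal rate at rank $4DK$).** *For $D,K\ge2$,*
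$$R_N(D,K,4DK)\le C\,\frac{D^4K\log(DK)}N .$$
*For fixed $D$ and $K$, the learner makes a number of rank-$K$ ERM calls linear in $N$, and polynomially many further arithmetic operations.*

See Appendices A.4 and A.5 for the algorithm and proof.

**Corollary.** *For all $D\ge4$ and $K\ge2$,*
$$DK/40<L^*(D,K)\le4DK.$$

*Proof.* The upper bound is Theorem 3. For $D\ge40$, apply Theorem 2 with $L=\lfloor DK/40\rfloor$. For $D<40$, Theorem 1 gives $L^*>K>DK/40$. ∎

## 3 Consequences for the empirical analysis

**Selection among candidates.** He et al. (2025) use coreset filtering to generate candidates and, for $K=1$, compare many candidates with the maximum-margin solution. Any such procedure that returns a rank-$K$ neuron is a learner in our sense, with validation points counted in $N$. By Theorem 1, for $K\ge2$ it can improve on the worst-case error of an arbitrary exact solution by at most a constant factor. This is a worst-case statement and does not conflict with their measurements.

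**General position.** Deep-ICE assumes data in general position, whereas our hard distributions have finite support. The lower bounds also hold, up to a factor of 3, for distributions with densities. Samples from these are almost surely in general position.

To see this, spread each negative atom uniformly over a ball of radius $\varepsilon$, and each positive atom over a ball of radius $\varepsilon'\ll\varepsilon$. Each lower bound uses finitely many targets, and these can be chosen nonzero on their supports. Realizability is therefore preserved for small $\varepsilon$.

A learner for the atomic problem can add this noise itself and run a learner for the smoothed problem, obtaining $g$. It then scales each nonconstant piece of $g$ to have a unit normal and adds $\varepsilon'$ to it. If the result misses a positive atom, $g$ misses that atom's whole ball. If it fires on a negative atom, $g$ fires on at least a third of that ball, provided $\varepsilon'/\varepsilon$ is small. The atomic error is thus at most three times the smoothed error.

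## 4 Discussion and conclusion

Exact minimization of the 0–1 loss is minimax optimal among rank-$K$ neurons for $K\ge2$ and $D\ge4$. It still loses a logarithmic factor against unrestricted learners. Recovering that factor with a single maxout neuron requires multiplying the rank by $\Theta(D)$, and this is sufficient.

Several questions remain. The bound in Theorem 3 exceeds the unrestricted optimum by a factor polynomial in $D$, and its algorithm is not intended to be practical. We do not know the exact coefficient of $\log N/N$ when $K\ll L\ll DK$. Our proofs concern noiseless labels and use the convexity of the negative region. Whether two-layer ReLU networks with signed output weights have a finite critical width is left open.

## A Proofs

### A.1 Proof of the amplification lemma

**One block.** Take a convex polytope in $\mathbb R^{d+1}$ with at least $G$ facets. For $\gamma\in[G]$, place an affine copy of the gadget in the relative interior of facet $\gamma$. For every two positive points in different copies, add their midpoint as a permanent negative point. These midpoints are interior to the polytope. Call the resulting set a *block*. It has at most $(GP)^2$ permanent points.

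Suppose one removable part is deleted from each copy. Let $\lambda_\gamma$ be an affine function that vanishes on facet $\gamma$ and is negative on the rest of the polytope. Extend each of the $\kappa$ pieces $\psi$ given by (G1) for copy $\gamma$ to $\mathbb R^{d+1}$, and replace it by $\lambda_\gamma+\varepsilon\psi$. For small $\varepsilon>0$, this keeps its signs on copy $\gamma$ and makes it negative on the rest of the block. Hence $G\kappa\le K$ pieces fit all remaining points.

Now let a rank-$L$ neuron be correct on all permanent points of the block. Because of the midpoints, each piece fires on positive points of at most one copy. Assign it to that copy, if there is one. At most $\lfloor L/(s+1)\rfloor\le4G/5$ copies receive more than $s$ pieces. In every other copy, (G2) applies to the assigned pieces. We conclude:

> **(∗)** A rank-$L$ neuron either errs on a permanent point of the block, or errs on at least $q/2$ removable points in each of at least $G/5$ copies.

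**Many blocks.** Since $B(d+2)\le D+1$, we can place $B$ blocks in flats spanned by disjoint sets of $d+2$ vertices of a $D$-simplex. Arbitrary affine functions on these flats have a common affine extension to $\mathbb R^D$. The whole set is therefore realizable at rank $K$ whenever one removable part is deleted from each of its $BG$ copies. Statement (∗) holds in each block.

**The distribution.** Put $\tau=\ln T/(4N)$. Give each permanent point nominal mass $G\tau$ and each removable point nominal mass $\tau/q$. The total is at most $B\tau(G^3P^2+GT)\le1/2$.

In each copy, independently and uniformly, choose one removable part and give it mass zero. All other points receive their nominal mass, and the surplus goes to one fixed permanent point. The surplus does not depend on the choices.

A given sample has the same likelihood under all choices whose deleted parts it misses, and likelihood zero under all others. Given the sample, the deleted part of each copy is therefore uniform among its unseen parts. Call a copy *exposed* if it has only one unseen part. In a copy that is not exposed, every removable point has its nominal mass with posterior probability at least $1/2$.

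Fix the choices and a copy, and let $X$ count its undeleted parts that are unseen. Then
$$\mathbb EX=(T-1)(1-\tau)^N\ge(T-1)e^{-2\tau N}=(T-1)/\sqrt T\ge10.$$
The indicators summed in $X$ are negatively correlated, since $(1-2\tau)^N\le(1-\tau)^{2N}$. Thus $\operatorname{Var}X\le\mathbb EX$, and by Chebyshev's inequality the copy is exposed with probability at most $1/10$.

Condition on the sample and the learner's randomness. By (∗), a block with $e$ exposed copies contributes at least
$$\min\{G\tau,\ (G/5-e)\tau/4\}=(G/5-e)\tau/4$$
to the posterior expected error. Since $\mathbb Ee\le G/10$, the expected error over all blocks is at least $BG\tau/40$. Some fixed choice of deleted parts attains at least this average. ∎

### A.2 The polygon gadget and the exact rate

**Proof of Lemma 2.** Write $T=\kappa r+1$. The permanent points are the vertices $o_t$, $t\in\mathbb Z/T$, of a regular polygon on the unit circle. All are positive. Let $Z_t=\{z_t\}$, where $z_t=(o_t+o_{t+r})/2$. The $z_t$ are distinct points on the circle of radius $\rho=\cos(\pi r/T)>0$.

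For (G1), the function $\langle x,z_t\rangle-\rho^2$ is nonnegative at $o_t,\dots,o_{t+r}$ and negative at every $z_{t'}$ with $t'\ne t$. Adding a small positive constant gives the first piece. The remaining vertices form $\kappa-1$ runs of $r$ consecutive vertices. For a run with central unit direction $e$, use $\langle x,e\rangle-\rho$. This is positive on the run and nonpositive at every $z_{t'}$.

For (G2), if $\kappa$ pieces cover all vertices, one of them fires on at least $r+1$. The vertices in a halfplane are consecutive, so this piece fires on some $o_t$ and $o_{t+r}$, and hence on $z_t$. ∎

**Proof of Theorem 1.** By Fact 1, the error regions of rank-$K$ neurons have at most $(2eN/(D+1))^{(D+1)K}$ traces on $2N$ points. The error region of an ERM misses the sample. Integrating Fact 2 gives the upper bound.

For the lower bound, put $y=N/D$. If $y\le(130K)^6$, then $\log y=O(\log K)$ and Fact 4 suffices.

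Otherwise take $\kappa=3$ if $K=3$, and $\kappa=2$ for all other $K$. In each case $\lfloor K/(\kappa+1)\rfloor\le\frac45\lfloor K/\kappa\rfloor$. Choose $T\equiv1\pmod\kappa$ with $y^{1/6}-3\le T\le y^{1/6}$. Then $T\ge121$, and for the polygon gadget
$$BG^3T^2\ln T\le DK^3T^3\le Dy=N.$$
Lemma 1 applies with $B\ge D/6$, $G\ge K/3$ and $\ln T\ge c\ln y$. ∎

### A.3 The moment gadget and overparameterization

**Proof of Lemma 3.** All functions here have domain $[T]$, and $\|p\|=\max_u|p(u)|$. For a nonnegative measure $\nu$ on $[T]$, write $\nu[f]=\sum_u\nu(u)f(u)$ and $|\nu|=\sum_u\nu(u)$. Let $\mathcal P_j$ be the polynomials of degree at most $j$. Set
$$\theta=4T^3,\quad A=2\theta^2,\quad \delta=\frac{A^{-2sT}}{\theta T^{s+2}},\quad \eta=\frac{(2T)^{-s}}2,\quad \beta=\frac{\eta\delta}4 .$$
For each *level* $i\in[2s]$ and each $t\in[T]$, define
$$z_{i,t}(u)=A^{iu}\big(\tfrac14-(u-t)^2\big).$$
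This function is positive at $t$ and negative elsewhere.

Let $U$ be the span of $\mathcal P_{2s}$ and all the $z_{i,t}$. Each level adds at most three dimensions, so $V=U\times\mathcal P_s$ has dimension at most $9s+2$. We first build the gadget in $V$ with linear pieces, and pass to affine pieces in Step 5.

*Step 1: measures are forced to spread.* Say that $\nu$ *passes* level $i$ if $\nu[z_{i,t}]\le0$ for all $t$. We claim that if $\nu$ passes $s$ levels, then
$$\nu[\,|p|\,]\ge\delta\,|\nu|\,\|p\|\qquad\text{for all }p\in\mathcal P_s.\tag{1}$$

Assume $\nu\ne0$. Put $\nu_i(u)=A^{iu}\nu(u)$ and $M_i=\max_u\nu_i(u)$. Call $u$ *heavy* at level $i$ if $\nu_i(u)\ge M_i/\theta$. If $\nu$ passes level $i$ and $t$ attains $M_i$, then
$$M_i/4\le T^2\sum_{u\ne t}\nu_i(u).$$
So every passed level has at least two heavy points.

Suppose $u$ is heavy at level $i$ and $u'$ is heavy at level $j>i$. Then $u\le u'$, since otherwise
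$$\theta\ge\frac{\nu_j(u)}{\nu_j(u')}=A^{(j-i)(u-u')}\frac{\nu_i(u)}{\nu_i(u')}\ge\frac A\theta=2\theta .$$
Take the smallest heavy point of the first passed level and the largest heavy point of each of the $s$ passed levels. These are $s+1$ distinct points, and each has $\nu$-mass at least $A^{-2sT}|\nu|/(\theta T)$. Lagrange interpolation at these integer nodes shows that $|p|\ge\|p\|/((s+1)T^s)\ge\|p\|/T^{s+1}$ at one of them. This proves (1).

*Step 2: a small net of polynomials.* There is a set $\mathcal N\subset\mathcal P_s$ of $T^{O(s^2)}$ polynomials of norm one such that every $p\in\mathcal P_s$ of norm one has some $\tilde p\in\mathcal N$ with
$$|p-\tilde p|\le\tfrac\eta2|\tilde p|+\beta\quad\text{on }[T].\tag{2}$$

To construct it, use the thresholds $0$ and $\pm\beta(1+\eta/2)^j$ for $0\le j\le J$, where $J$ is least with $\beta(1+\eta/2)^J\ge1$. Then $J=O(\eta^{-1}\log(1/\beta))=T^{O(s)}$. Comparing each $p(u)$ with each threshold gives $T(2J+3)$ affine functions of $p\in\mathcal P_s$. By Fact 1 they have $T^{O(s^2)}$ sign patterns. Keep one polynomial of norm one from each pattern that contains one. Two such polynomials with the same pattern satisfy (2).

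*Step 3: the points.* Each $\tilde p\in\mathcal N$ changes sign at most $s$ times along $[T]$, ignoring zeros. Choose a half-integer $c_j$ at each sign change. For a suitable choice of sign, the polynomial $h(u)=\pm\frac12T^{-s}\prod_j(u-c_j)$ satisfies
$$h\tilde p\ge0,\qquad \eta\le|h|\le\tfrac12\qquad\text{on }[T].$$
The gadget has three kinds of points.

- The permanent positives are $o_{\tilde p}=(\beta-h\tilde p,\ \tilde p)$ for $\tilde p\in\mathcal N$.
- The permanent negatives are one generator of each extreme ray of the cone $\mathcal C=\{(f,p)\in V: f+|p|\le0\text{ on }[T]\}$.
- The removable parts are $Z_t=\{(z_{i,t},0):i\in[2s]\}$, so $q=2s$.

The cone $\mathcal C$ is defined by $2T$ linear inequalities and contains no line. It is therefore generated by its extreme rays, of which there are at most $(2T)^{9s+1}$. So there are $T^{O(s^2)}$ permanent points.

The set $\{u:f(u)+|p(u)|>0\}$ equals $[T]$ for a positive point, $\emptyset$ for a permanent negative, and $\{t\}$ for a point of $Z_t$. Hence the two pieces $(f,p)\mapsto f(t)\pm p(t)$ establish (G1).

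*Step 4: property (G2).* Let $\psi_1,\dots,\psi_s$ be linear functionals that are nonpositive on the permanent negatives, and hence on $\mathcal C$. By Farkas' lemma, there are nonnegative measures $\mu_j,\mu_j'$ with
$$\psi_j(f,p)=\mu_j[f+p]+\mu_j'[f-p].$$
Suppose the functionals together fire on at most $s$ removable points. Then at least $s$ levels contain no such point, and every $\nu_j=\mu_j+\mu_j'$ passes those levels.

Since $\dim\mathcal P_s=s+1$, some $p$ of norm one satisfies $\mu_j[p]=\mu_j'[p]$ for all $j\in[s]$. Take $\tilde p$ as in (2). For every $j$,
$$\begin{aligned}
\psi_j(o_{\tilde p})&=\beta|\nu_j|-\nu_j[h\tilde p]+(\mu_j-\mu_j')[\tilde p-p]\\
&\le2\beta|\nu_j|-\tfrac\eta2\,\nu_j[\,|\tilde p|\,]\\
&\le\big(2\beta-\tfrac{\eta\delta}2\big)|\nu_j|=0,
\end{aligned}$$
using (2) and then (1). So a permanent positive is misclassified. This proves (G2).

*Step 5: an affine chart.* Consider the measure $\omega(u)=A^{-u(u-1)/2}$. The tilted measure $\omega_i(u)=A^{iu}\omega(u)$ attains its maximum at both $i$ and $i+1$, which lie in $[T]$. For each $t$ there is thus some $u\ne t$ with $\omega_i(u)\ge\omega_i(t)$, and
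$$\omega[z_{i,t}]\le\tfrac14\omega_i(t)-\tfrac34\omega_i(u)<0.$$

It follows that $\ell(f,p)=-\omega[f]$ is positive on the removable points. It is positive on $\mathcal C\setminus\{0\}$, where $f\le0$ and $f\ne0$. Since $\omega$ passes every level, (1) also gives $\ell(o_{\tilde p})\ge(\eta\delta-\beta)|\omega|>0$.

Rescale every point by a positive factor into the hyperplane $\ell=1$, whose dimension is at most $9s+1$. The affine functions on this hyperplane are exactly the restrictions of linear functionals, so (G1) and (G2) carry over. The sets $\{u:f(u)+|p(u)|>0\}$ show that different parts remain disjoint. For fixed $t$, the $z_{i,t}$ are pairwise nonproportional, so $|Z_t|$ remains $2s$. ∎

**Proof of Theorem 2.** Take $s=\lfloor4L/K\rfloor\ge4$ and $T=\lfloor N^{1/(4Cs^2)}\rfloor$, where $C\ge1$ is the constant in Lemma 3. We check the hypotheses of Lemma 1.

- We have $d+2\le9s+3\le39L/K\le D$. This also gives $B\ge D/(20s)$.
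- We have $G=\lfloor K/2\rfloor\ge K/3$, so $L/(s+1)<K/4\le4G/5$.
- We have $P=T^{Cs^2}\le N^{1/4}$. For large $N$, both $T\ge121$ and $N\ge BG^3P^2\ln T$ hold.

Lemma 1 now gives $R_N(D,K,L)\ge c\,DK\ln N/(s^3N)$. ∎

### A.4 Algorithm

With $C_0$ a sufficiently large absolute constant, set
$$v=(D+1)K,\quad M=16D^2K,\quad m=\lceil C_0vM\ln(vM)\rceil,\quad \Lambda=(m+1)^{2v},\quad n=\lfloor N/4\rfloor,\quad Q=n\Lambda.$$
Fix any deterministic exact ERM for rank $K$.

> **Algorithm 1.** *Input:* independent labelled samples $S,S'$ of size $n$. *Output:* a neuron of rank $2DK$.
>
> 1. Let $O$ be the set of positive points of $S'$. If it is empty, return the constant $-1$.
> 2. Draw independent uniformly random subsets $J_1,\dots,J_Q$ of $[n]$. Let $g_a$ be the ERM on $S'$ together with the points of $S$ indexed by $J_a$.
> 3. For each tuple $Y\in O^m$, group the indices $a$ by the $K\times m$ sign pattern of the pieces of $g_a$ on $Y$. Let $E_Y$ be a largest group.
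> 4. Let $g_Y$ be the rank-$K$ neuron whose $k$-th weight vector is a centerpoint of the $k$-th weight vectors of the $g_a$, $a\in E_Y$.
> 5. Find $Y_1,\dots,Y_{2D}$ such that $\max_i g_{Y_i}$ is positive on all of $O$, and return this maximum.

The learner of Theorem 3 runs Algorithm 1 twice, on disjoint data and with independent randomness, and outputs the maximum of the two results. This has rank $4DK$. For fixed $D$ and $K$, the numbers $m$ and $\Lambda$ are constants and centerpoints can be computed in polynomial time. Exhaustive search in line 5 then gives the stated running time.

We must show that line 5 succeeds. This is a quantitative case of the $(p,q)$-theorem of Matoušek (2004), and the proof uses the duality step of Alon and Kleitman (1992).

**Lemma 4 (Covering).** *The tuples required in line 5 always exist.*

*Proof.* First, $g_Y$ is positive at each point $x$ of $Y$. Every $g_a$ fires at $x$, and the members of $E_Y$ agree on which pieces do so. Take such a piece. The closed halfspace $\{w:w\bar x\le0\}$ contains none of its weight vectors, so it does not contain their centerpoint.

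Put $\varepsilon=1/(2M)$ and take any probability measure on $O$. By the choice of $m$, we have $2(2m+1)^v2^{-\varepsilon m/2}<1$. By Facts 1 and 2, some $Y\in O^m$ meets every set $\{g\le0\}$ of measure at least $\varepsilon$ with $g$ of rank $K$. So $\{g_Y\le0\}$ has measure less than $\varepsilon$. By the minimax theorem, there is a distribution on the neurons $g_Y$ under which each point of $O$ is missed with probability at most $\varepsilon$.

Draw $M$ neurons independently from this distribution. The *miss set* of a point is the set of indices of the drawn neurons that miss it. Let $\pi$ be the probability that the first $2D$ neurons all miss some common point of $O$. Given these neurons and such a point, all the others fire on it with probability at least $1-M\varepsilon=1/2$.

By symmetry, each $2D$-subset of $[M]$ is therefore a miss set with probability at least $\pi/2$. By Fact 1, there are at most $(MK+1)^D$ miss sets. Since $\binom M{2D}\ge(8DK)^{2D}$,
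$$\pi\le\frac{2(MK+1)^D}{\binom M{2D}}\le2\Big(\frac{17}{64}\Big)^D<1.\qquad∎$$

### A.5 Error analysis

We need a tail bound on the common error of two independent learners. The following is a variant of the estimates of Aden-Ali et al. (2024), proved with their decomposition by error probability.

**Lemma 5 (Overlap).** *Let $v\ge2$ be an integer, and let $\mathcal F$ have at most $(k+1)^v$ traces on any $k$ points. Let $F,F'$ be independent random members of $\mathcal F$, each disjoint from its own sample of $n$ independent points from $\mu$. For each integer $j\ge1$ there is a number $a_j=O(v\log(vj)+j)$, depending only on $v$ and $j$, such that*
$$\mathbb E\big(n\mu(F\cap F')-a_j\big)_+=O\big(v(j+\log v)2^{-j}\big).$$

*Proof.* Fix a set $R$ with $n\mu(R)\le y$. Let $W$ count how many of $2n$ independent points fall in $R$. Expanding $W^v$ into products of indicators gives $\mathbb EW^v\le(2y+v)^v$, so $\mathbb E(W+1)^v\le(2y+v+1)^v$. Apply Fact 2 to the sets $F\cap R$ and integrate the tail. For $i\ge0$ this gives
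$$\mathbb E\big(n\mu(F\cap R)-b(y,i)\big)_+\le2^{-i},\qquad b(y,i)=2v\log_2(2y+v+1)+2i+8.\tag{3}$$
The same holds for $F'$.

Let $\varphi(x)=\Pr[x\in F]$ and $\varphi'(x)=\Pr[x\in F']$. For $y=n\mu\{\varphi>2^{-i}\}$, inequality (3) gives $2^{-i}y\le b(y,0)+1$, and hence $y=O(4^iv^2)$. The sets
$$R_i=\{\max(\varphi,\varphi')>2^{-i}\}$$
therefore satisfy $n\mu(R_i)\le C4^iv^2$. Put $b_i=b(C4^iv^2,i)=O(v(i+\log v))$ and $a_j=b(2b_j,j)$.

Outside $R_j$, independence and (3) give
$$\mathbb E\,n\mu\big((F\cap F')\setminus R_j\big)\le\sum_{i\ge j}2^{-i}\,n\!\int_{R_{i+1}}\!\varphi\,d\mu\le\sum_{i\ge j}2^{-i}(b_{i+1}+1)=O\big(v(j+\log v)2^{-j}\big).$$

Inside $R_j$, let $X=n\mu(F\cap R_j)$ and $X'=n\mu(F\cap F'\cap R_j)$. On the event $X\le2b_j$, condition on $F$ and apply (3) to $F'$ with $R=F\cap R_j$. This event contributes at most $2^{-j}$ to $\mathbb E(X'-a_j)_+$. On the complementary event, $X'\le X\le2(X-b_j)_+$, which contributes at most $2\cdot2^{-j}$ by (3). Adding the contributions proves the lemma. ∎

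**Proof of Theorem 3.** Note that $\log\Lambda=O(v\log v)$. We may assume that $n\ge Cv\log v$ for a large constant $C$, since otherwise the claimed bound can be made to exceed one. Then $2\Lambda e^{-n/32}\le1/n$.

*False positives.* Consider one run. Let $F_a$ be the set where the target predicts $-1$ and $g_a$ predicts $+1$. (For the analysis, define the $g_a$ even when $O$ is empty.)

For $a\ne b$, condition on $S'$, on $J_a$ and $J_b$, and on the points indexed by $J_a\cap J_b$. Then $F_a$ and $F_b$ are independent. They miss the points indexed by $J_a\setminus J_b$ and $J_b\setminus J_a$, respectively. By the Chernoff bound, both index sets have at least $n/8$ elements, except with probability $2e^{-n/32}$.

Apply Lemma 5 with sample size $\lceil n/8\rceil$ and $j=2\lceil\log_2\Lambda\rceil$. With $\alpha=8a_j/n=O(v\log v/n)$, it gives
$$\Lambda\,\mathbb E\big(\mu(F_a\cap F_b)-\alpha\big)_+=O(1/n).$$
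Define
$$\Delta=\frac{\Lambda}{Q^2}\sum_{a,b\in[Q]}\big(\mu(F_a\cap F_b)-\alpha\big)_+ .$$
The terms with $a=b$ contribute at most $\Lambda/Q=1/n$, so $\mathbb E\Delta=O(1/n)$.

By Fact 1, $|E_Y|\ge Q/\sqrt\Lambda$. By Fact 3, a false positive of $g_Y$ lies in $F_a$ for at least a $1/(D+2)$ fraction of the indices $a\in E_Y$. The false positives of $g_Y$ therefore have measure at most
$$\frac{(D+2)^2}{|E_Y|^2}\sum_{a,b\in E_Y}\mu(F_a\cap F_b)\le(D+2)^2(\alpha+\Delta).$$
The right side does not depend on $Y$, so the bound holds however line 5 chooses its tuples. Summing over the $4D$ neurons selected in the two runs, the false positives have expected measure
$$O(D^3v\log v/n)=O(D^4K\log(DK)/N).$$

*False negatives.* By Lemma 4, the false-negative region of each run misses that run's sample $S'$. The two regions are independent. They belong to a family with at most $(k+1)^{v'}$ traces on $k$ points, where $v'=2DK(D+1)$. A false negative of the final neuron lies in both regions. By Lemma 5 with $j=1$, these points have expected measure
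$$O(v'\log v'/n)=O(D^2K\log(DK)/N).$$
Adding the two bounds completes the proof. ∎
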